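\documentclass[12pt]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theo}{Theorem}

\begin{document}
\begin{frontmatter}

\title{Sharp Estimates and Optimal Scaling for Generalized Sparse Grid Hierarchical Basis Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order of the condition number of the tensor-product hierarchical basis preconditioner for symmetric $H^1_0$-elliptic problems on the unit cube, for every dimension $d>1$ and every finite monotone index set. This closes the gap between the upper and lower bounds of Oswald \cite{O2018} and answers his question on anisotropic full grids. For the same index sets, we give an explicit diagonal scaling whose condition number has the smallest order possible for preconditioners that are block diagonal with respect to the levels. On standard sparse grids of level $k$ it gains a factor $k^{d-1}$. Finally, we find the order of the condition number for locally refined sparse grids that satisfy a 2:1 balance condition. The constants depend on $d$, the ellipticity constants and the scaling parameter, but not on the grid.
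\end{abstract}
\end{frontmatter}

\section{Setting}\label{sec1}

This note is concerned with Galerkin discretizations of symmetric $H_0^1(I^d)$-elliptic problems, $I=[0,1]$, $d>1$, by finite sections of the tensor-product Faber-Schauder system. Diagonal scaling of the stiffness matrix in this basis is known as the hierarchical basis (HB) preconditioner for sparse grids. Griebel and Oswald \cite{GO1994} analyzed it for standard sparse grids with $d=2,3$, and the best bounds known to us are those of Oswald \cite{O2018}. There are multilevel preconditioners with much smaller condition numbers \cite{GO1994,O1994,GHO2015}. However, sparse grid methods, and adaptive ones in particular, are commonly formulated in the HB \cite{BG2004}, so its conditioning is of interest in itself.

Let $\Lambda\subset\mathbb{N}^d$ be finite, nonempty and monotone, i.e., $\beta'\le\beta\in\Lambda$ implies $\beta'\in\Lambda$. The generalized sparse grid space $S_\Lambda$ is the direct sum of the HB blocks $S_\beta$, $\beta\in\Lambda$ (see Section \ref{sec2}). Put
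$$
m_\beta:=|\beta|_1-|\beta|_\infty,\qquad \Lambda_k:=\{\beta\in\Lambda:\ |\beta|_\infty=k\},\qquad k_\Lambda:=\max_{\beta\in\Lambda}|\beta|_\infty .
$$
For $0\le\theta<1$, denote by $\kappa_{\Lambda,\theta}$ the condition number of the diagonally scaled stiffness matrix that belongs to the splitting
\begin{equation}\label{Split}
\{S_\Lambda;(\cdot,\cdot)_{H^1_0}\}=\sum_{\beta\in\Lambda}\{S_\beta;\,2^{2|\beta|_\infty+\theta m_\beta}(\cdot,\cdot)_{L_2}\}.
\end{equation}
The usual HB preconditioner is the case $\theta=0$. Theorem 1 of \cite{O2018} states that
\begin{equation}\label{Old}
c\,n_\Lambda\tilde n'_\Lambda\le\kappa_{\Lambda,0}\le C\,n_\Lambda\tilde n_\Lambda,
\end{equation}
where
$$
n_\Lambda:=\max_k\#\Lambda_k,\qquad \tilde n'_\Lambda:=\max_{\beta\in\Lambda}2^{m_\beta},\qquad
\tilde n_\Lambda:=\sum_k\ \sum_{\beta\text{ maximal in }\Lambda_k}2^{m_\beta}.
$$
The two bounds agree in order for isotropic full grids and for standard and energy-optimized sparse grids. In general they can differ by a factor of order $k_\Lambda^{d-1}$, and the correct order was left open in \cite{O2018} even for anisotropic full grids.

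We show that the missing quantity is
\begin{equation}\label{muL}
\mu_\Lambda:=\max_k M_k,\qquad M_k:=\sum_{\beta\in\Lambda_k}2^{m_\beta}.
\end{equation}
Namely, for all $\Lambda$ as above,
$$
\kappa_{\Lambda,0}\approx n_\Lambda\mu_\Lambda,\qquad\qquad \kappa_{\Lambda,\theta}\approx\mu_\Lambda\quad(0<\theta<1),
$$
and no preconditioner that is block diagonal with respect to the $S_\beta$ can improve on the order $\mu_\Lambda$. Here and below, $A\approx B$ means $cA\le B\le CA$. The constants $c,C>0$ may change from line to line. They depend only on $d$ and $\theta$ and, in statements about stiffness matrices, on the ellipticity constants.

Our arguments are local, and we carry them out for the span $S_X$ of a finite set $X$ of individual HB functions. With the diagonal norm $\|\cdot\|_\theta$ from (\ref{HBN}) below, the task is to find the best constants in
\begin{equation}\label{Best}
c_{X,\theta}\|v\|_\theta^2\le\|v\|_{H^1_0}^2\le C_{X,\theta}\|v\|_\theta^2,\qquad v\in S_X .
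\end{equation}
Section \ref{sec3} gives the order of $C_{X,\theta}$ for arbitrary $X$. Section \ref{sec4} gives a lower bound for $c_{X,\theta}$ if $X$ is closed under taking hierarchical ancestors, and shows that it is sharp under a 2:1 balance condition. All spaces $S_\Lambda$ satisfy both conditions. The resulting theorems are stated and illustrated in Section \ref{sec5}.

\section{Notation and auxiliary facts}\label{sec2}

\subsection{Faber-Schauder functions and sets of boxes}

We index the basis functions by their supports. A dyadic interval of level $\ell(J)=l\ge1$ is a closed interval $J=[(j-1)2^{1-l},j2^{1-l}]\subset I$ with integer $j$. Let $x_J$ be its midpoint, and let $\phi_J$ be the hat function with support $J$ and $\phi_J(x_J)=1$. The derivatives $\phi_J'$ are multiples of Haar functions, and hence mutually orthogonal. If $f_l$ is a linear combination of the $\phi_J$ of level $l$, then
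\begin{equation}\label{Inv}
\|f_l'\|_{L_2}^2=3\cdot4^l\|f_l\|_{L_2}^2 .
\end{equation}

A box is a product $R=R_1\times\dots\times R_d$ of dyadic intervals. It has level $\ell(R)=(\ell(R_1),\dots,\ell(R_d))$, center $x_R$ and volume $|R|=2^{d-|\ell(R)|_1}$. It carries the HB function $\phi_R(x)=\prod_j\phi_{R_j}(x_j)$. We set $e_\beta:=2^{2|\beta|_\infty-|\beta|_1}$, and write $k_R,m_R,e_R$ for $|\beta|_\infty,m_\beta,e_\beta$ with $\beta=\ell(R)$. With $\|v\|_{H^1_0}:=\|\nabla v\|_{L_2}$ we have
\begin{equation}\label{phiN}
\int\phi_R=2^{-d}|R|,\quad \|\phi_R\|_{L_2}^2=3^{-d}|R|,\quad \|\phi_R\|_{H^1_0}^2\approx e_R=2^{-d}4^{k_R}|R| .
\end{equation}

Throughout, $X$ is a finite nonempty set of boxes. It is called
\begin{itemize}
\item \emph{monotone} if it contains all boxes that contain one of its members;
\item \emph{balanced} if it is closed under replacing one side $R_j$ of a member by any dyadic interval of length $2|R_j|$ that meets $R_j$, a common endpoint being enough.
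\end{itemize}
The first property is the usual requirement on adaptive sparse grids. The second is the 2:1 rule for quadtree meshes, imposed in each direction, and it implies the first. For a monotone index set $\Lambda$, the set $X_\Lambda:=\{R:\ \ell(R)\in\Lambda\}$ is balanced.

Every monotone $X$ lies in a balanced set with at most $3^d\#X$ members, namely the set of all boxes $Q$ that meet some $R\in X$ with $\ell(R)=\ell(Q)$. Indeed, an interval $K$ of length $2|Q_j|$ that meets $Q_j$ has distance less than $|K|$ from the parent of $R_j$. Both are dyadic and of the same length, so they meet.

\subsection{Discretization spaces and decomposition norms}

Let $S_X$ be the span of the $\phi_R$ with $R\in X$. The spaces $S_\beta$, $V_\beta$ and $V_k$ are spanned by the $\phi_R$ with $\ell(R)=\beta$, $\ell(R)\le\beta$ and $k_R\le k$, respectively, and $S_\Lambda=S_{X_\Lambda}$. For $v=\sum_{R\in X}u_R\phi_R$ and $0\le\theta<1$ define
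\begin{equation}\label{HBN}
\|v\|_\theta^2:=\sum_{R\in X}p_Ru_R^2,\qquad p_R:=2^{\theta m_R}e_R=2^{k_R-(1-\theta)m_R}.
\end{equation}
Let $A_X$ be the stiffness matrix in the basis $\{\phi_R\}_{R\in X}$, and let $\kappa_{X,\theta}$ be the quotient of the extreme eigenvalues of $\mathrm{diag}(p_R)^{-1}A_X$. By ellipticity,
\begin{equation}\label{Kappa}
\kappa_{X,\theta}\approx C_{X,\theta}/c_{X,\theta}.
\end{equation}
Boxes of equal level do not overlap. Thus, by (\ref{phiN}), the norm of the splitting (\ref{Split}) is a constant multiple of $\|\cdot\|_\theta$, and $\kappa_{\Lambda,\theta}=\kappa_{X_\Lambda,\theta}$.

We will use the BPX inequality for finite sums,
\begin{equation}\label{BPX}
\Big\|\sum_kv_k\Big\|_{H^1_0}^2\le C\sum_k4^k\|v_k\|_{L_2}^2,\qquad v_k\in V_k,
\end{equation}
see \cite{O1994,Y1993} and \cite[(9)]{O2018}.

The lower estimates in \cite{GO1994,O2018} rest on an $L_2$ orthogonal decomposition into continuous splines. We need a local substitute, and use Alpert's discontinuous multiwavelets \cite{A1993}, modified to respect the boundary conditions. Alpert's bases are a standard tool in discontinuous Galerkin methods on sparse grids, see e.g.\ \cite{GC2016}.

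For $l\ge0$, let $U_l$ consist of the possibly discontinuous functions on $I$ that are linear on each cell of the uniform partition of step size $2^{-l}$ and satisfy $f(0+)=f(1-)=0$. Thus $\{0\}=U_0\subset U_1\subset\dots$. For a dyadic interval $K$ of level $l$, let $W_K$ consist of the functions in the $L_2$ orthogonal complement $U_l\ominus U_{l-1}$ that vanish outside $K$. Multiplication by the indicator function of $K$ preserves both $U_l$ and $U_{l-1}$. Hence $U_l\ominus U_{l-1}$ is the orthogonal sum of the $W_K$ with $\ell(K)=l$. Since $\phi_J$ belongs to $U_{\ell(J)}$ and is supported in $J$, it lies in $\bigoplus_{K\supset J}W_K$.

Put $W_Q:=W_{Q_1}\otimes\dots\otimes W_{Q_d}$ for boxes $Q$. If $X$ is monotone, it follows that every $v\in S_X$ has an orthogonal decomposition
\begin{equation}\label{Orth}
v=\sum_{Q\in X}w_Q,\qquad w_Q\in W_Q .
\end{equation}
It satisfies
\begin{equation}\label{Jack}
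\sum_{Q\in X}4^{k_Q}\|w_Q\|_{L_2}^2\le\frac43\|v\|_{H^1_0}^2 .
\end{equation}
To see this, take a finite univariate sum $f=\sum_nf_n$ with $f_n$ as in (\ref{Inv}), and let $\Pi_l$ be the orthogonal projection onto $U_l\ominus U_{l-1}$. Since $\Pi_lf_n=0$ for $n<l$, we have
$$
2^l\|\Pi_lf\|_{L_2}\le\sum_{n\ge l}2^{l-n}\,2^n\|f_n\|_{L_2}.
$$
Young's convolution inequality and (\ref{Inv}) give
$$
\sum_l4^l\|\Pi_lf\|_{L_2}^2\le4\sum_n4^n\|f_n\|_{L_2}^2=\frac43\|f'\|_{L_2}^2 .
$$
Apply this to $v$ as a function of $x_i$ and integrate over the other variables. The result is $\sum_Q4^{\ell(Q_i)}\|w_Q\|_{L_2}^2\le\frac43\|\partial_iv\|_{L_2}^2$, and summation over $i$ yields (\ref{Jack}).

\subsection{Hat functions with a common center}

Fix a dyadic interval $J$, and put $h_l(t):=(1-2^l|t-x_J|)_+$ for $l\ge\ell(J)$. Then
$$
h_{\ell(J)}=\phi_J,\qquad h_l=h_{l-1}-\tfrac12(\phi_{K_l^-}+\phi_{K_l^+}),\quad l>\ell(J),
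$$
where $K_l^\pm$ are the two dyadic intervals of level $l$ with endpoint $x_J$. For a box $R$ and $\gamma\ge\ell(R)$, let
$$
\psi_{R,\gamma}(x):=\prod_{j=1}^d(1-2^{\gamma_j}|x_j-x_{R_j}|)_+ .
$$
Taking tensor products of the above relations, we obtain
\begin{equation}\label{psiE}
\psi_{R,\gamma}-\phi_R\in\mathrm{span}\{\phi_P:\ x_R\in P\subsetneq R,\ \ell(P)\le\gamma\}.
\end{equation}
Single functions of this kind, with $R=I^d$, give the factor $\tilde n'_\Lambda$ in (\ref{Old}). We will superpose many of them, and need the bound
\begin{equation}\label{Bessel}
\Big\|\sum_\gamma t_\gamma\psi_{R,\gamma}\Big\|_{H^1_0}^2\le C\sum_\gamma e_\gamma t_\gamma^2
\end{equation}
for finite sums. For its proof, note that
\begin{align*}
0\le(h_l,h_n)_{L_2}&\le2^{-\max(l,n)}=2^{-(l+n)/2}\,2^{-|l-n|/2},\\
(h_l',h_n')_{L_2}&=2^{1+\min(l,n)}=2\cdot2^{l+n}\,2^{-(l+n)/2}\,2^{-|l-n|/2}.
\end{align*}
Consequently,
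$$
0\le(\psi_{R,\gamma},\psi_{R,\gamma'})_{H^1_0}\le2d\,(e_\gamma e_{\gamma'})^{1/2}\,2^{-|\gamma-\gamma'|_1/2}.
$$
Now (\ref{Bessel}) follows from Schur's test: a nonnegative matrix whose row and column sums are at most $C$ has spectral norm at most $C$.

\section{Upper estimates: $C_{X,\theta}$}\label{sec3}

In this section $X$ is arbitrary. Let $X_k:=\{R\in X:\ k_R=k\}$, and define
\begin{equation}\label{nX}
n_{X,\theta}:=\max_k\ \max_{\emptyset\ne Y\subset X_k}\ \frac{\sum_{R\in Y}2^{-\theta m_R}|R|}{\big|\bigcup_{R\in Y}R\big|}.
\end{equation}
This is a Carleson packing constant of the type introduced by Chang \cite{C1979}. We claim that
\begin{equation}\label{CX}
C_{X,\theta}\approx n_{X,\theta}.
\end{equation}
For $X=X_\Lambda$ and $\theta=0$ this was proved in \cite[Section 3]{O2018}. We keep the grouping by $k_R$ used there, and treat each group by the classical maximal function proof of the Carleson embedding.

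Let $v=\sum_{R\in X}u_R\phi_R$ and $v_k:=\sum_{R\in X_k}u_R\phi_R\in V_k$. For $f\in L_2(I^d)$, denote by $f_R$ the mean of $|f|$ over $R$, and put $f^*(x):=\sup_{R\ni x}f_R$. Applying the univariate dyadic maximal inequality in each variable gives $\|f^*\|_{L_2}\le2^d\|f\|_{L_2}$. For $t>0$, the boxes $R\in X_k$ with $f_R>t$ are contained in $\{f^*>t\}$. Hence, by (\ref{nX}),
\begin{align*}
\sum_{R\in X_k}2^{-\theta m_R}|R|f_R^2&=\int_0^\infty2t\sum_{R\in X_k:\,f_R>t}2^{-\theta m_R}|R|\,dt\\
&\le n_{X,\theta}\int_0^\infty2t\,|\{f^*>t\}|\,dt\le4^dn_{X,\theta}\|f\|_{L_2}^2 .
\end{align*}
Since $|(v_k,f)_{L_2}|\le\sum_{R\in X_k}|u_R||R|f_R$, the Cauchy-Schwarz inequality and the choice $f=v_k$ lead to
$$
4^k\|v_k\|_{L_2}^2\le4^dn_{X,\theta}\sum_{R\in X_k}2^{\theta m_R}4^k|R|u_R^2=8^dn_{X,\theta}\sum_{R\in X_k}p_Ru_R^2 .
$$
Together with (\ref{BPX}), this proves $C_{X,\theta}\le Cn_{X,\theta}$.

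For the converse, let the maximum in (\ref{nX}) be attained at $k$ and $Y$, and let $G$ be the union of the boxes in $Y$. Each of them has a side of level $k$. So there is an $i$ such that $Y':=\{R\in Y:\ \ell(R_i)=k\}$ satisfies
$$
\Sigma:=\sum_{R\in Y'}2^{-\theta m_R}|R|\ge d^{-1}n_{X,\theta}|G| .
$$
The function $v:=\sum_{R\in Y'}2^{-\theta m_R}\phi_R$ is supported in $G$. By (\ref{phiN}) and (\ref{HBN}), it has integral $2^{-d}\Sigma$, and $\|v\|_\theta^2=2^{-d}4^k\Sigma$. Using (\ref{Inv}) in the variable $x_i$, we get
$$
\|v\|_{H^1_0}^2\ge3\cdot4^k\|v\|_{L_2}^2\ge3\cdot4^k\frac{(2^{-d}\Sigma)^2}{|G|}\ge\frac{3}{d\,2^d}\,n_{X,\theta}\|v\|_\theta^2 .
$$
This establishes (\ref{CX}).

\section{Lower estimates: $c_{X,\theta}$}\label{sec4}

From now on $X$ is monotone. The relevant quantity measures how strongly $X$ is refined at the center of one of its boxes:
\begin{equation}\label{muX}
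\mu_{X,\theta}:=\max_{R\in X}p_R\sigma_R,\qquad \sigma_R:=\sum_{Q\in X:\ x_R\in Q\subset R}e_Q^{-1}.
\end{equation}
We first show that
\begin{equation}\label{cX1}
c_{X,\theta}^{-1}\le C\mu_{X,\theta}.
\end{equation}
In \cite{O2018}, the orthogonal components of $v$ are estimated in groups, and the Cauchy-Schwarz inequality is then applied across all groups. This produces the sum over $k$ in $\tilde n_\Lambda$. We avoid it by tracing which components influence a given HB coefficient.

For a dyadic interval $J=[\xi,\xi']$ and $f\in\bigcup_lU_l$, set
$$
\eta_J(f):=f(x_J+)-\tfrac12\big(f(\xi+)+f(\xi'-)\big).
$$
Then $\eta_J(\phi_K)=\delta_{JK}$. Write $K\prec J$ if $K\subset J$ and $K$ contains $x_J$ or an endpoint of $J$ other than $0$ and $1$. The functional $\eta_J$ vanishes on $W_K$ unless $K\prec J$. Indeed, let $w\in W_K$. If $K\not\subset J$, then $w$ is linear in the interior of $J$, and $\eta_J(w)=0$. If $K\subset J$, then $w$ can have a nonzero one-sided limit only at points of $K\setminus\{0,1\}$.

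For boxes, let $Q\prec R$ mean that $Q_j\prec R_j$ for all $j$. The tensor product $\eta_R$ of the $\eta_{R_j}$ satisfies
$$
|\eta_R(w)|\le2^d\|w\|_{L_\infty}\le C|Q|^{-1/2}\|w\|_{L_2},\qquad w\in W_Q,
$$
because $w$ is $d$-linear on each of the $2^d$ congruent subboxes of $Q$. Now take $v=\sum_Ru_R\phi_R\in S_X$, apply $\eta_R$ to (\ref{Orth}), and put $y_Q:=2^{k_Q}\|w_Q\|_{L_2}$. With (\ref{phiN}) and (\ref{Jack}) this gives
\begin{equation}\label{Coef}
|u_R|\le C\sum_{Q\in X:\ Q\prec R}e_Q^{-1/2}y_Q,\qquad \sum_{Q\in X}y_Q^2\le\frac43\|v\|_{H^1_0}^2 .
\end{equation}

For a dyadic interval $K$, let $K^*$ be the largest dyadic interval that contains $K$ and has its midpoint in $K$. It exists, since $K$ itself has these two properties. We have
\begin{equation}\label{Star}
K\prec J\quad\Longrightarrow\quad x_{K^*}\in J\subset K^* .
\end{equation}
Here $x_{K^*}\in K\subset J$ is clear. If $x_J\in K$, then $J\subset K^*$ by maximality. Otherwise $K$ contains an endpoint of $J$ lying in $(0,1)$. This point is the midpoint of a dyadic interval $J'\supset J$, and $J'\subset K^*$ by maximality.

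Next, we replace the weights $p_R$ by product weights. With $\delta:=1-\theta\in(0,1]$, define
$$
p_{R,i}:=2^{\ell(R_i)-\delta\sum_{j\ne i}\ell(R_j)}=2^{(1+\delta)\ell(R_i)-\delta|\ell(R)|_1},\qquad i=1,\dots,d .
$$
Then $p_R=\max_ip_{R,i}$. Thus (\ref{cX1}) will follow if we prove, for each fixed $i$, that
\begin{equation}\label{Dir}
\sum_{R\in X}p_{R,i}u_R^2\le C\mu_{X,\theta}\sum_{Q\in X}y_Q^2 .
\end{equation}

For $Q\in X$, let $Q^*$ be the box with $i$-th side $Q_i$ and with sides $Q_j^*$ for $j\ne i$. Then $x_{Q^*}\in Q\subset Q^*$, and $Q^*\in X$ by monotonicity. Collect the $y_Q$ into
$$
z_P:=\Big(\sum_{Q\in X:\ Q^*=P}y_Q^2\Big)^{1/2},\qquad P\in X,
$$
so that $\sum_Pz_P^2=\sum_Qy_Q^2$. Every $Q$ with $Q^*=P$ occurs in the sum defining $\sigma_P$. Therefore
\begin{equation}\label{Group}
\sum_{Q\in X:\ Q^*=P}e_Q^{-1/2}y_Q\le\sigma_P^{1/2}z_P\le\Big(\frac{\mu_{X,\theta}}{p_{P,i}}\Big)^{1/2}z_P .
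\end{equation}
For $P,R\in X$, write $P\sim R$ if
$$
P_i\prec R_i\qquad\text{and}\qquad x_{P_j}\in R_j\subset P_j\quad\text{for all }j\ne i .
$$
By (\ref{Star}), $Q\prec R$ implies $Q^*\sim R$. If $P\sim R$, then $\ell(R_i)\le\ell(P_i)$, and $\ell(R_j)\ge\ell(P_j)$ for $j\ne i$. Consequently,
$$
p_{R,i}/p_{P,i}\le2^{-\delta|\ell(R)-\ell(P)|_1}.
$$
Inserting this and (\ref{Group}) into (\ref{Coef}), we arrive at
\begin{equation}\label{Conv}
p_{R,i}^{1/2}|u_R|\le C\mu_{X,\theta}^{1/2}\sum_{P:\ P\sim R}2^{-\delta|\ell(R)-\ell(P)|_1/2}z_P .
\end{equation}
For fixed $R$, at most four boxes $P$ of any given level satisfy $P\sim R$: the sides $P_j$ with $j\ne i$ are determined, and $P_i\subset R_i$ must contain the midpoint or an endpoint of $R_i$. For fixed $P$, at most $2^{d-1}$ boxes $R$ of any given level satisfy $P\sim R$: the side $R_i$ is determined, and every other $R_j$ must contain $x_{P_j}$. So the matrix in (\ref{Conv}) has row and column sums at most $2^d(1-2^{-\delta/2})^{-d}$. Schur's test gives (\ref{Dir}), and (\ref{cX1}) is proved.

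\medskip
Now suppose that $X$ is balanced, and fix $R\in X$. We construct a function of small energy whose coefficient at $R$ is large. To each $Q\in X$ with $x_R\in Q\subset R$ assign the index $\gamma=\gamma(Q)$ given by
$$
\gamma_j:=\max(\ell(Q_j)-1,\ell(R_j)),\qquad j=1,\dots,d,
$$
and let $\Gamma$ be the set of indices so obtained. Each $\gamma\in\Gamma$ comes from at most $3^d$ boxes $Q$, and $e_{\gamma(Q)}\le2^de_Q$. Hence
$$
t:=\sum_{\gamma\in\Gamma}e_\gamma^{-1}\ge6^{-d}\sigma_R .
$$

We check that $\psi_{R,\gamma}\in S_X$ for $\gamma=\gamma(Q)$. By (\ref{psiE}), it suffices to show that $P\in X$ whenever $x_R\in P\subset R$ and $\ell(P)\le\gamma$. For each $j$ there are two cases. If $P_j=R_j$, then $P_j\supset Q_j$. Otherwise $\ell(R_j)<\ell(P_j)\le\ell(Q_j)-1$. Then $P_j$ contains a dyadic interval of length $2|Q_j|$ that contains $x_{R_j}$, and thus meets $Q_j$. In both cases, balance and monotonicity allow us to replace the side $Q_j$ by $P_j$ without leaving $X$. Doing so for $j=1,\dots,d$ in turn gives $P\in X$.

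Thus $v:=\sum_{\gamma\in\Gamma}e_\gamma^{-1}\psi_{R,\gamma}$ belongs to $S_X$. By (\ref{psiE}) and (\ref{Bessel}),
\begin{equation}\label{Test}
v-t\phi_R\in\mathrm{span}\{\phi_P:\ P\subsetneq R\},\qquad \|v\|_{H^1_0}^2\le Ct .
\end{equation}
In particular, $\|v\|_\theta^2\ge p_Rt^2\ge c\,p_R\sigma_R\|v\|_{H^1_0}^2$. Maximizing over $R$ and recalling (\ref{cX1}), we conclude that
\begin{equation}\label{cX2}
c_{X,\theta}^{-1}\approx\mu_{X,\theta}\qquad\text{for balanced }X .
\end{equation}

The same function limits what other scalings can achieve. Call a symmetric positive definite matrix $B=(B_{RQ})_{R,Q\in X}$ \emph{block diagonal} if $B_{RQ}=0$ whenever $\ell(R)\ne\ell(Q)$. This covers all diagonal scalings, as well as the block Jacobi method with exact solves on each level. Let $u$ and $\bar u$ be the coefficient vectors of $v$ and $t\phi_R$. By (\ref{Test}), $\bar u$ is the entire block of $u$ of level $\ell(R)$, so $u^TBu\ge\bar u^TB\bar u$. Therefore
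$$
\kappa(B^{-1}A_X)\ge\frac{\bar u^TA_X\bar u}{\bar u^TB\bar u}\cdot\frac{u^TBu}{u^TA_Xu}\ge c\,\frac{t^2\|\phi_R\|_{H^1_0}^2}{\|v\|_{H^1_0}^2}\ge c\,e_R\sigma_R,
$$
where $\kappa$ denotes the quotient of the extreme eigenvalues. Since $R\in X$ was arbitrary,
\begin{equation}\label{Opt}
\kappa(B^{-1}A_X)\ge c\,\mu_{X,0}\qquad\text{for balanced }X\text{ and block diagonal }B .
\end{equation}

\section{Summary}\label{sec5}

We now collect the results, beginning with the spaces $S_\Lambda$. Among them are the energy-optimized sparse grid spaces $S_k^a$ of \cite{GK2009}, which we parametrize as in \cite{O2018} by
$$
\Lambda=\{\beta\in\mathbb{N}^d:\ |\beta|_1-a|\beta|_\infty\le(1-a)k+d-1\},\qquad a<1,\quad k\in\mathbb{N}.
$$
The choice $a=0$ gives the standard sparse grid space.

\begin{theo}\label{theo1}
Consider a symmetric $H^1_0(I^d)$-elliptic problem with $d>1$. Let $\Lambda\subset\mathbb{N}^d$ be any finite nonempty monotone index set, and let $\mu_\Lambda$ be given by (\ref{muL}).
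\begin{itemize}
\item[(a)] The condition number of the HB preconditioner satisfies
$$
\kappa_{\Lambda,0}\approx n_\Lambda\mu_\Lambda\approx\max_k\#\Lambda_k\ \cdot\ \max_k2^{-k}\dim(S_\Lambda\cap V_k).
$$
\item[(b)] For fixed $0<\theta<1$, the rescaled HB preconditioner satisfies $\kappa_{\Lambda,\theta}\approx\mu_\Lambda$.
\item[(c)] Every block diagonal preconditioner $B$ satisfies $\kappa(B^{-1}A_{X_\Lambda})\ge c\,\mu_\Lambda$.
\end{itemize}
The constants depend only on $d$, the ellipticity constants and, in (b), on $\theta$. In particular, for the anisotropic full grid spaces $V_\beta$ with $\beta_1\ge\dots\ge\beta_d$,
\begin{equation}\label{Aniso}
\kappa_{\Lambda,0}\approx\prod_{j=2}^d\beta_j2^{\beta_j},\qquad \kappa_{\Lambda,\theta}\approx\prod_{j=2}^d2^{\beta_j}\quad(0<\theta<1).
\end{equation}
For the spaces $S_k^a$, with constants that may also depend on $a$,
\begin{equation}\label{Ska}
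\kappa_{\Lambda,\theta}\approx2^{k(d-1)(1-a)/(d-a)}\qquad(0<\theta<1).
\end{equation}
\end{theo}

\begin{theo}\label{theo2}
Consider the same problem on $S_X$, where $X$ is a finite nonempty monotone set of boxes, and let $0\le\theta<1$. With the quantities (\ref{nX}) and (\ref{muX}),
$$
\kappa_{X,\theta}\le C\,n_{X,\theta}\,\mu_{X,\theta}.
$$
If $X$ is balanced, then
$$
\kappa_{X,\theta}\approx n_{X,\theta}\,\mu_{X,\theta},
$$
and $\kappa(B^{-1}A_X)\ge c\,\mu_{X,0}$ for all block diagonal $B$. The constants depend only on $d$, $\theta$ and the ellipticity constants.
\end{theo}

Some comparisons are in order before the proof. The first formula in (\ref{Aniso}) answers the question at the end of \cite{O2018}. The largest component of $\beta$ does not enter it at all. The orders found in \cite{O2018} for $V_k$ and $S_k^a$ with $\theta=0$ exceed those for $0<\theta<1$ by the factor $k^{d-1}$. On standard sparse grids, for instance, multiplying the usual diagonal preconditioner by $2^{m_\beta/2}$ on the block $S_\beta$ lowers the condition number from order $k^{d-1}2^{k(d-1)/d}$ to order $2^{k(d-1)/d}$. This costs nothing extra per iteration. By (c), the remaining exponential growth cannot be reduced by any block diagonal preconditioner. Optimal weights were studied before in \cite{GHO2015}, but for a different, redundant splitting into the spaces $V_\beta$.

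\medskip
{\bf Proof} of Theorems \ref{theo1} and \ref{theo2}. Theorem \ref{theo2} is the combination of (\ref{Kappa}), (\ref{CX}), (\ref{cX1}), (\ref{cX2}) and (\ref{Opt}). To obtain Theorem \ref{theo1}, we evaluate its two factors for the balanced set $X=X_\Lambda$.

The boxes of one level tile $I^d$. So the quotient in (\ref{nX}) is at most $\sum_{\beta\in\Lambda_k}2^{-\theta m_\beta}$, with equality for $Y=X_k$. This gives $n_{X,0}=n_\Lambda$. For $\theta>0$ we have
$$
\sum_{\beta\in\Lambda_k}2^{-\theta m_\beta}\le d\Big(\sum_{l\ge1}2^{-\theta l}\Big)^{d-1},
$$
and the sum on the left equals $2^{-\theta(d-1)}$ for $k=1$. Hence $n_{X,\theta}\approx1$.

For $R\in X$ and $\gamma\in\Lambda$ with $\gamma\ge\ell(R)$, there are between $1$ and $2^d$ boxes $Q$ of level $\gamma$ with $x_R\in Q\subset R$. Consequently,
\begin{equation}\label{sigL}
\sigma_R\approx\sum_{\gamma\in\Lambda:\ \gamma\ge\ell(R)}2^{m_\gamma-|\gamma|_\infty}\le\sum_{l\ge k_R}2^{-l}M_l\le2^{1-k_R}\mu_\Lambda .
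\end{equation}
As $p_R\le2^{k_R}$, we get $\mu_{X,\theta}\le C\mu_\Lambda$. Conversely, choose $k$ with $M_k=\mu_\Lambda$, and then $i$ such that the $\gamma\in\Lambda_k$ with $\gamma_i=k$ contribute at least $\mu_\Lambda/d$ to $M_k$. Let $R$ be a box with $\ell(R_i)=k$ and $R_j=I$ for $j\ne i$. All these $\gamma$ satisfy $\gamma\ge\ell(R)$. Thus $R\in X$, and $\sigma_R\ge c\,2^{-k}\mu_\Lambda$ by the first relation in (\ref{sigL}). Since $p_R\ge2^{k-d+1}$, it follows that
$$
\mu_{X,\theta}\approx\mu_\Lambda,\qquad 0\le\theta<1 .
$$
This proves (b), (c) and the first relation in (a). For the second, note that $\dim S_\beta=2^{|\beta|_1-d}$, whence
$$
2^{-d}M_k\le2^{-k}\dim(S_\Lambda\cap V_k)=2^{-d}\sum_{l\le k}2^{l-k}M_l\le2^{1-d}\mu_\Lambda .
$$

For $V_\beta$ we have
$$
2^{-k}\dim(V_\beta\cap V_k)\approx2^{-k}\prod_{j=1}^d2^{\min(k,\beta_j)}\le2^{\beta_2+\dots+\beta_d},
$$
with equality in the last step for $k=\beta_1$. If $\beta_i\ge k$, the number of $\gamma\in\Lambda_k$ with $\gamma_i=k$ is
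$$
\prod_{j\ne i}\min(k,\beta_j)=\prod_{j\ne1}\min(k,\beta_j)\le\beta_2\cdots\beta_d,
$$
again with equality for $k=\beta_1$. If $\beta_i<k$, there is no such $\gamma$. Hence $n_\Lambda\approx\beta_2\cdots\beta_d$, and (\ref{Aniso}) follows.

For $S_k^a$, put $\rho:=((1-a)k+d-1)/(d-a)\ge1$ and $\tau:=(d-1)/(d-a)<1$. If $\beta\in\Lambda_r$ and $\nu:=(r,\dots,r)-\beta\ge0$, then the inequality defining $\Lambda$ reads $|\nu|_1\ge(d-a)(r-\rho)$. Therefore
$$
m_\beta=(d-1)r-|\nu|_1\le(d-1)\rho-(1-\tau)|\nu|_1 .
$$
Summation over $\nu$ gives $M_r\le(1-2^{\tau-1})^{-d}\,2^{(d-1)\rho}$ for all $r$. On the other hand, $(r,\dots,r)\in\Lambda$ for $r=\lfloor\rho\rfloor$. Thus $\mu_\Lambda\approx2^{(d-1)\rho}$, which is (\ref{Ska}).\hfill$\Box$

\medskip
We can now say how far the two bounds in (\ref{Old}) are from the true order. At most $dk^{d-2}$ indices in $\Lambda_k$ share the same value of $m_\beta$, so that
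$$
\tilde n'_\Lambda\le\mu_\Lambda\le2d\,k_\Lambda^{d-2}\,\tilde n'_\Lambda,\qquad \tilde n_\Lambda\le k_\Lambda\mu_\Lambda .
$$
For $d=2$, the lower bound in (\ref{Old}) is therefore always sharp. For $d\ge3$, both bounds can fail to be sharp at once. Take the example from \cite[Section 4]{O2018},
$$
\Lambda=\{\beta:\ \beta_1\le2k,\ \beta_2+\dots+\beta_d\le k+d-2\},
$$
for which $\tilde n'_\Lambda\approx2^k$ and $\tilde n_\Lambda\ge ck^{d-1}2^k$. Here $M_{2k}\approx k^{d-2}2^k$, so $\mu_\Lambda\approx k^{d-2}2^k$. Since $n_\Lambda\approx k^{d-1}$, we find $\kappa_{\Lambda,0}\approx k^{2d-3}2^k$. The lower bound in (\ref{Old}) is too small by a factor of order $k^{d-2}$, and the upper bound is too large by a factor of order $k$.

Theorem \ref{theo2} shows that, for locally refined grids, the location of the refinement matters. Let $X$ consist of all boxes with sides in one of the families
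\begin{align*}
T_0&:=\{J:\ 0\in J,\ \ell(J)\le k\},\\
T_1&:=\{J:\ \tfrac12\in J,\ \ell(J)\le k\},\\
T_2&:=\{I\}\cup\{J\in T_1:\ J\subset[\tfrac12,1]\}.
\end{align*}
In each case, assign to $J\ne I$ its half that does not contain the refinement point ($0$ or $\frac12$), and assign $I$ to itself. Almost every point lies in at most two of the assigned sets. Taking products shows that $1\le n_{X,0}\le4^d$.

The families $T_0$ and $T_1$ give balanced sets. For $T_0$, the side $Q_j$ of a box $Q$ in (\ref{muX}) is either $R_j$ or its left half. Hence $\mu_{X,0}\approx1$ and $\kappa_{X,0}\approx1$: the HB preconditioner is uniformly good under this refinement towards a corner. For $T_1$, take $J\in T_1$ of level $k$, $R=J\times I^{d-1}$ and $Q=J^d$. This gives $\mu_{X,0}\ge e_R/e_Q=2^{(k-1)(d-1)}$. Since $\mu_{X,0}$ increases with $X$, comparison with $V_k$ gives an upper bound of the same order. Thus $\kappa_{X,0}\approx2^{k(d-1)}$, although there are only $(2k-1)^d$ unknowns.

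The family $T_2$ shows that balance cannot be omitted from the lower bound in Theorem \ref{theo2}. The set $X$ is monotone, and $\mu_{X,0}\approx2^{k(d-1)}$ as before. However, $f=\sum_{J\in T_2}u_J\phi_J$ is linear on $[0,\frac12]$ and on the right half $J^+$ of every $J\in T_2\setminus\{I\}$. Since $u_J=\eta_J(f)$, this implies
$$
u_I^2=f(\tfrac12)^2\le C\|f\|_{L_2}^2,\qquad |J|u_J^2\le C\big(\|f\|_{L_2(J^+)}^2+|J|f(\tfrac12)^2\big),\quad J\ne I .
$$
Summing, we get $\sum_J|J|u_J^2\le C\|f\|_{L_2}^2$. Use this in the variables $x_j$, $j\ne i$, and the orthogonality of the $\phi_J'$ in the variable $x_i$. The result is $\|\partial_iv\|_{L_2}^2\ge c\sum_R4^{\ell(R_i)}|R|u_R^2$ for $v\in S_X$. Hence $c_{X,0}\ge c$, and $\kappa_{X,0}\approx1$.

Two questions remain open for locally refined grids. We do not know the order of $c_{X,\theta}$ for general unbalanced $X$. For general balanced $X$, the best condition number attainable by block diagonal preconditioning lies between $c\,\mu_{X,0}$ and $C\,n_{X,0}\,\mu_{X,0}$, but we have not determined its order.

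\end{document}
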